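\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Jac}{\mathcal{J}}

\title{U-turns of the projective Reeds-Shepp car on $S^2$\\ and closed geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a smooth Riemannian metric on $S^2$, with Gaussian curvature $K$, and a car moving on it with speed $u_1$ and steering rate $u_2$. We ask for the cheapest way to bring the car back to its position with reversed heading, for the cost
$$J_\beta=\int_0^T\sqrt{u_1^2+\beta^2u_2^2}\,dt.$$
These U-turns are the horizontal loops that generate the fundamental group of the lens space $PTS^2\simeq L(4,1)$. For large $\beta$ the optimal cost is $\sigma\beta+o(\beta)$, where $\sigma\in[0,\pi]$ is the infimum of the total steering of a U-turn.

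We prove the sharp inequality $8\sigma^2\le\int_PK^+d\mu$, where $P$ is the set of unit vectors tangent to closed geodesics and $\mu$ is the Liouville measure. As a consequence, a real-analytic sphere admits U-turns with arbitrarily little steering if and only if one of its geodesics is not closed. We also prove that $\sigma=\pi$ only for round metrics.
\end{abstract}

\section{Introduction}

Let $S^2$ carry a smooth Riemannian metric with Gaussian curvature $K$, and let $N$ be its unit tangent bundle. A point of $N$ gives the position and the heading of a car. Call $F_1$ the geodesic spray and $F_2$ the generator of the rotations of the fibres. The car moves along \emph{horizontal curves}, i.e.\ Lipschitz solutions $q:[0,T]\to N$ of
\begin{equation}\label{e-car}
\dot q=u_1F_1+u_2F_2,\qquad\text{with cost}\qquad J_\beta[q]=\int_0^T\sqrt{u_1^2+\beta^2u_2^2}\,dt,\quad \beta>0.
\end{equation}
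If we identify opposite headings, we get the projective Reeds-Shepp car of Boscain and Rossi \cite{BR}, a contact sub-Riemannian problem on $PTS^2\simeq L(4,1)$. Their quadratic cost has the same minimizers, parametrized with constant speed.

A \emph{U-turn} is a horizontal curve with $q(T)=-q(0)$; the starting point is free. U-turns are the lifts of the horizontal loops that generate $\pi_1(L(4,1))=\Z_4$. Let $U(\beta)$ be their minimal cost. The obvious U-turn is the rotation on the spot, which costs $\pi\beta$. In this paper we ask whether the shape of the sphere allows the car to do better, and by how much.

The ratio $U(\beta)/\beta$ is nonincreasing. Exchanging two infima gives
$$\lim_{\beta\to\infty}\frac{U(\beta)}{\beta}=\sigma:=\inf\Big\{\int_0^T|u_2|\,dt\ \Big|\ q\text{ is a U-turn}\Big\}\in[0,\pi].$$
We call $\int|u_2|\,dt$ the \emph{steering} of $q$. It is the total absolute geodesic curvature of the curve drawn on $S^2$, where cusps are free of charge. The number $\sigma$ is invariant under scaling of the metric. It is also the infimum of the angle sums of closed geodesic polygons with an odd number of vertices (Remark \ref{r-polygon}).

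\subsection{Examples of U-turn problems}
\subsubsection{The planar case}
In the Euclidean plane the heading is a point of the unit circle and moves with speed $|u_2|$. Hence $\sigma=\pi$ and $U(\beta)=\pi\beta$. This is the planar case of the Fenchel theorem for fronts of Honda, Tanaka and Yamauchi \cite{HTY}, who treat $\R^n$ and describe the equality case.

\subsubsection{The round sphere}
On the unit sphere of $\R^3$, let $x$ be the position and $v$ the heading. The unit vector $x\times v$ moves with speed $|u_2|$, and a U-turn takes it to its opposite. Hence again $\sigma=\pi$ and $U(\beta)=\pi\beta$. The cut locus of this problem for $\beta=1$ is computed in \cite{BR}, and its geodesics for other weights are studied in \cite{MDS}.

\subsection{The case of a general metric}
The two examples are misleading. Let $P\subset N$ be the set of vectors tangent to closed geodesics. Let $\mu$ be the Liouville measure (area times angle), and let $K^+=\max(K,0)$. Our main result, Theorem \ref{t-main}, is that every smooth metric on $S^2$ satisfies
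\begin{equation}\label{e-main}
8\sigma^2\le\int_PK^+\,d\mu ,
\end{equation}
with equality for round metrics. Thus $\sigma=0$ as soon as $\mu(P)=0$. When $K\ge0$, the measure $K\,d\mu/8\pi^2$ is a probability by Gauss--Bonnet, and \eqref{e-main} says that a random geodesic is closed with probability at least $(\sigma/\pi)^2$.

Recall that a metric on $S^2$ is \emph{Zoll} if all its geodesics are closed. Theorems \ref{t-round} and \ref{t-zoll} give the following picture.
\begin{itemize}
\item If the metric is round, then $\sigma=\pi$. No other metric makes the rotation on the spot optimal for every $\beta$.
\item If the metric is Zoll and not round, then $0<\sigma<\pi$.
\item If the metric is real-analytic and not Zoll, then $\sigma=0$, i.e.\ $U(\beta)=o(\beta)$. This applies to every ellipsoid other than a round sphere.
\end{itemize}
Analyticity cannot be dropped in the last statement (Remark \ref{r-smooth}). The gain also requires a large weight: if $0\le\beta^2K\le5$, the rotation on the spot is the only optimal U-turn (Proposition \ref{p-small}).

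To our knowledge $\sigma$ has not been studied in nonconstant curvature. A pointwise bound on the curvature of the path behaves differently: on a compact surface, Dubins' problem is controllable however small the bound is, see \cite{CS}. The steering defines a pseudo-distance on $N$, close in spirit to the strong chains of Easton \cite{Ea} and to the Mather quotient of Fathi and Pageault \cite{FP}. From this point of view \eqref{e-main} is an analogue of Pu's systolic inequality \cite{Pu} on the space of geodesics.

We take from Ivanov's proof of Pu's inequality \cite{Iv} the method of estimating area through the cyclic order of gradients of distance functions; he credits this idea to Burago--Ivanov and Croke--Kleiner. The method needs the Jordan curve theorem, and our space of geodesics need not be a surface. The main new step is a substitute for that theorem, obtained from invariant tori of Lipschitz first integrals.

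Section \ref{s-steer} introduces the steering pseudo-distance and treats small weights. Section \ref{s-G} studies the resulting quotient space. Section \ref{s-proof} contains the three theorems. The Appendix recalls the results that we quote and constructs the invariant tori.

\section{The problem of minimizing steering on a Riemannian sphere}\label{s-steer}

We write $\phi_t$ and $R_\theta$ for the flows of $F_1$ and $F_2$. An \emph{orbit} is always an orbit of $\phi_t$, and $T(v)$ is the least period of $v\in P$. Setting $F_3=[F_2,F_1]$, we have $[F_2,F_3]=-F_1$ and $[F_1,F_3]=KF_2$. We give $N$ the metric for which $F_1,F_2,F_3$ are orthonormal; its volume is $\mu$. The Liouville form $\alpha$ satisfies $\alpha(F_1)=1$, $d\alpha(F_1,\cdot)=0$ and $|\alpha\wedge d\alpha|=\mu$. Recall that $N$ is orientable and $\pi_1(N)=\Z_2$.

Fix $v\in N$ and write $K(t)$ for the curvature at $\phi_tv$. We identify $T_vN/\R F_1$ with the plane $\Jac_v$ of \emph{Jacobi fields}, i.e.\ solutions of $y''+K(t)y=0$. Up to sign, $d\alpha$ becomes the Wronskian $W(y,z)=yz'-y'z$, which we use to measure areas in $\Jac_v$. Let $s_t$ and $c_t$ be the Jacobi fields whose value and derivative at time $t$ are $(0,1)$ and $(1,0)$ respectively. Then
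\begin{equation}\label{e-jac}
W(y,s_t)=y(t),\qquad \partial_ts_t=-c_t,\qquad \partial_tc_t=K(t)s_t .
\end{equation}
The field $s_t$ represents $d\phi_{-t}(F_2)$, i.e.\ the effect of steering at time $t$.

\subsection{The steering pseudo-distance}

\begin{definition}
For $v,w\in N$, let $\delta(v,w)$ be the infimum of the steering of horizontal curves from $v$ to $w$. Let $G$ be the metric space obtained by identifying points with $\delta=0$, and let $p:N\to G$ be the projection.
\end{definition}

\begin{lemma}\label{l-G}
The map $p$ is Lipschitz and constant on orbits, and $G$ is a compact geodesic space. The preimage under $p$ of a connected set is connected. The map $v\mapsto-v$ induces an isometry $\iota$ of $G$, and $\sigma=\min_{z\in G}\delta(z,\iota z)$.
\end{lemma}
\begin{proof}
For small $\tau>0$ the fields $s_0$ and $s_\tau$ are independent. Hence
$$(a,b,c)\mapsto\phi_{c-\tau}R_b\,\phi_\tau R_a\,v$$
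is a local diffeomorphism at $0$, uniformly in $v$. This manoeuvre has steering $|a|+|b|$, so $p$ is Lipschitz. Therefore $G$ is compact. It is a length space by construction, hence geodesic.

The open $\delta$-balls in $N$ are path connected. A fibre of $p$ is a decreasing intersection of closures of such balls, so it is connected. Since $p$ is a closed map, preimages of connected sets are connected. Finally, $v\mapsto-v$ sends $F_1$ to $-F_1$ and preserves $F_2$.
\end{proof}

\begin{remark}\label{r-polygon}
A closed geodesic polygon with an odd number of vertices, driven with a change of gear at each vertex, is a U-turn. Its steering is the sum of its angles, taken in $[0,\pi]$. Conversely, any U-turn can be approximated by a concatenation of the flows $\phi$ and $R$ with no more steering. The manoeuvre above corrects the endpoint at small cost, and retracing short segments makes the gears alternate.
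\end{remark}

\subsection{Lipschitz first integrals}

We regard a Lipschitz function $f$ on $G$ also as a Lipschitz first integral on $N$. If it is differentiable at $v$, then it is differentiable along the orbit of $v$. In this case $d_vf=W(y_f,\cdot)$ for a Jacobi field $y_f$, and \eqref{e-jac} gives
\begin{equation}\label{e-yf}
y_f(t)=(F_2f)(\phi_tv).
\end{equation}
If $f$ is $1$-Lipschitz on $G$, then $y_f$ belongs to the convex set
$$B_v=\{y\in\Jac_v\mid \sup\nolimits_t|y(t)|\le1\}.$$

\begin{lemma}\label{l-B}
Let $v\in P$ and assume that all Jacobi fields along its orbit are $T(v)$-periodic. Then
$$\mathrm{area}(B_v)\le\frac12\int_0^{T(v)}K^+(t)\,dt.$$
\end{lemma}
\begin{proof}
Let $y\in B_v$ be nonzero, and let $z$ be independent of $y$. The field $y$ vanishes somewhere, since otherwise $z/y$ would be periodic and strictly monotone. Its zeros are simple, so it has a maximum $r\in(0,1]$ at some $t\in[0,T(v)]$. Then $y=rc_t$, and $y''(t)\le0$ gives $K(t)\ge0$. By \eqref{e-jac} the map $(r,t)\mapsto rc_t$ has Jacobian $rK(t)$. The area formula gives the bound.
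\end{proof}

\begin{lemma}\label{l-coarea}
Let $\Phi=(f,g):G\to\R^2$ be Lipschitz, and set $\rho=W(y_f,y_g)$, a function defined almost everywhere on $N$.
\begin{enumerate}
\item[(i)] If $Z\subset G$ is compact and $\Phi(Z)$ has zero area, then $\rho=0$ almost everywhere on $p^{-1}(Z)$.
\item[(ii)] We have $\displaystyle\int_P\frac{|\rho|}{T}\,d\mu\ge2\,\mathrm{area}\,\Phi(G)$.
\item[(iii)] If a loop in $G$ has an image that winds around $\xi\in\R^2$, then $\xi\in\Phi(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to a fixed sign, $df\wedge dg=\rho\,d\alpha$. Hence $\rho$ is constant on orbits, and $|\rho|$ is the coarea factor of $\Phi$ on $N$. The coarea formula gives (i).

It also shows that, for almost every $\xi$, the invariant set $\Phi^{-1}(\xi)\subset N$ has finite length, and $\rho$ is defined and nonzero almost everywhere on it. So $\Phi^{-1}(\xi)$ consists of a finite number $n(\xi)$ of closed orbits, with $\rho\ne0$ on each of them, and
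$$\int_P\frac{|\rho|}{T}\,d\mu=\int_{\R^2}n(\xi)\,d\xi.$$
Let $\varphi$ be a test function on $\R^2$, and write $\varphi\,d\xi_1\wedge d\xi_2=d\lambda$. Stokes' formula, which extends to Lipschitz maps by smoothing, gives
$$\int_N\alpha\wedge\Phi^*d\lambda=\int_Nd\alpha\wedge\Phi^*\lambda=0,$$
because the last $3$-form vanishes on $F_1$. Using the coarea formula again, and since $\varphi$ is arbitrary, we get
$$\sum_{\gamma\subset\Phi^{-1}(\xi)}\operatorname{sign}\rho(\gamma)\;T(\gamma)=0\qquad\text{for almost every }\xi .$$
Hence $n(\xi)\ge2$ almost everywhere on $\Phi(G)$. This proves (ii).

If $\xi\notin\Phi(G)$, then $\arg(\Phi-\xi)$ has a continuous branch on $N$, since $\pi_1(N)$ is finite. This branch is constant on the connected fibres of $p$, so it descends to $G$. This proves (iii).
\end{proof}

\subsection{The case of small weights}

\begin{proposition}\label{p-small}
If $0\le\beta^2K\le5$ everywhere, then the optimal U-turns are exactly the rotations on the spot by $\pm\pi$.
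\end{proposition}
\begin{proof}
Rescaling the metric, we assume $\beta=1$. An optimal U-turn exists by compactness. We parametrize it by arclength on $[0,T]$, so that $T\le\pi$. Since the structure is contact, it is a normal extremal \cite{ABB}. For its covector $\lambda$, set $h_i=\langle\lambda,F_i\rangle$. Then $u_1=h_1$, $u_2=h_2$ and
$$\dot h_1=h_2h_3,\qquad\dot h_2=-h_1h_3,\qquad\dot h_3=(K-1)h_1h_2 .$$
As the starting point is free, transversality gives $(h_1,h_2,h_3)(T)=(-h_1,h_2,-h_3)(0)$.

Write $(h_1,h_2)=(\sin\psi,\cos\psi)$. Then $\dot\psi=h_3$ and $\ddot\psi=(K-1)\sin\psi\cos\psi$. After subtracting a multiple of $\pi$ from $\psi$, both $\psi$ and $\dot\psi$ take opposite values at $0$ and $T$. For $x\neq0$ we have $-\frac14<\frac{\sin x}{x}<1$. If $\psi\not\equiv0$, Wirtinger's inequality for antiperiodic functions gives
$$\frac{\pi^2}{T^2}\int_0^T\psi^2\le\int_0^T\dot\psi^2=\int_0^T(1-K)\frac{\sin2\psi}{2\psi}\,\psi^2<\int_0^T\psi^2 .$$
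This contradicts $T\le\pi$. Hence $\psi\equiv0$, i.e.\ $u_1\equiv0$.
\end{proof}

\section{A systolic problem on the space of geodesics}\label{s-G}

For a Zoll metric, $G$ is the $2$-sphere of oriented geodesics. In general large sets of orbits collapse to points of $G$. In this section we show that $G$ still behaves like a planar set, and we apply this to the distance functions from a shortest U-turn.

\subsection{Monotone functions}

\begin{definition}
A Lipschitz function $h$ from a subset of $G$ to $[0,1]$ is \emph{monotone} if it takes the values $0$ and $1$, and the sets $\{h<t\}$ and $\{h>t\}$ are connected for all $t\in(0,1)$.
\end{definition}

\begin{lemma}\label{l-ext}
A monotone function $h_0$ on $Z\subset G$ extends to a monotone function on $G$.
\end{lemma}
\begin{proof}
Let $k:G\to[0,1]$ be a Lipschitz extension, and fix $z_0,z_1\in Z$ with $h_0(z_i)=i$. Define
$$k_1(z)=\sup_{\ell:\,z\to z_1}\ \min_\ell k,\qquad h(z)=\inf_{\ell:\,z\to z_0}\ \max_\ell k_1,$$
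where $\ell$ runs over paths in $G$. Both functions are Lipschitz, since $G$ is geodesic. For $0<t<1$, the set $\{k_1>t\}$ is the component of $\{k>t\}$ containing $z_1$. Likewise $\{h<t\}$ is the component of $\{k_1<t\}$ containing $z_0$. Since $h_0$ is monotone, it follows that $k_1=h=h_0$ on $Z$.

The set $\{k_1\ge t\}$ is a decreasing intersection of compact connected sets, so it is connected. We obtain $\{h\ge t\}$ by adding to it some components of its complement, so $\{h\ge t\}$ is connected too. Finally, $\{h>t\}$ is an increasing union of such sets.
\end{proof}

The next statement is a Lipschitz version of the Liouville--Arnold theorem. We prove it in the Appendix.

\begin{proposition}\label{p-tori}
Let $h$ be monotone on $G$. For almost every $t\in(0,1)$, the level set $\Gamma=\{h=t\}\subset N$ is the image of a flat torus under a Lipschitz embedding that carries a linear flow to $\phi$. Locally $\Gamma$ is the product of an arc in a cross-section and an orbit segment. Its two sides are $\{h<t\}$ and $\{h>t\}$.
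\end{proposition}

Observe that the orbits in such a torus are either all dense or all closed. In the second case they form a circle $\Gamma/\phi$. Observe also that every locally flat torus in $N$ separates $N$, since $N$ is orientable and $H_1(N)$ is finite.

\subsection{A substitute for the Jordan curve theorem}

\begin{proposition}\label{p-planar}
Let $C\subset G$ be a simple closed curve. Let $a,b$ be disjoint piecewise geodesic arcs with endpoints on $C$, whose interiors lie in the same component of $G\setminus C$. Then the endpoints of $a$ do not separate those of $b$ on $C$.
\end{proposition}
\begin{proof}
Assume by contradiction that they do. Join $a$ to $b$ by an arc $e\subset G\setminus C$ that meets them only at its endpoints. These endpoints cut $a$ and $b$ into four \emph{legs}, each going from $C$ to $e$.

\emph{A torus that meets the four legs.} On $Z=C\cup a\cup b\cup e$, define $h=0$ on $C$ and $h=1$ on $e$. On each leg, let $h$ grow affinely from $0$ to $1$ along a short segment interior to a geodesic piece, and let it be constant before and after that segment. This function is monotone. Extend it by Lemma \ref{l-ext}, and take $\Gamma=\{h=t\}$ as in Proposition \ref{p-tori}.

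Each leg has one point $w_i$ with $h=t$. Choose an orbit $\gamma_i\subset p^{-1}(w_i)\subset\Gamma$. Since $p$ is not constant on $\Gamma$, the orbits in $\Gamma$ are closed. We number the $w_i$ so that $\gamma_1,\dots,\gamma_4$ are in cyclic order on the circle $\Gamma/\phi$.

There are three ways to split the $w_i$ into two pairs. One of them is realized by two disjoint subarcs of $a$ and $b$, both contained in $\{h\ge t\}$. Each of the other two is realized by two disjoint arcs in $\{h\le t\}$, made of pieces of the legs and of $C$. Hence there are disjoint arcs $E\ni w_1,w_3$ and $E'\ni w_2,w_4$ whose preimages lie in $\overline\Omega$, for one of the two sides $\Omega$ of $\Gamma$.

\emph{A second torus.} By Lemma \ref{l-ext} there is a monotone function $k$ on $G$ with $k=0$ on $E$ and $k=1$ on $E'$. It induces a Lipschitz function on the circle $\Gamma/\phi$. Choose $r\in(0,1)$ such that Proposition \ref{p-tori} applies to $\Gamma'=\{k=r\}$, and such that $k-r$ has finitely many zeros on $\Gamma/\phi$ and changes sign at each of them. Almost every $r$ has these properties.

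The zeros are the orbits in $\Gamma\cap\Gamma'$, and they cut $\Gamma'$ into annuli. In a small cross-section through one of them, $\Gamma$ and $\Gamma'$ are two arcs with one common point. The first arc crosses the second, so the second crosses the first. Hence each zero bounds exactly one annulus contained in $\Omega$, and these annuli group the zeros in pairs.

Each of the four intervals of $\Gamma/\phi$ between consecutive $\gamma_i$ contains an odd number of zeros. So some annulus $A\subset\Omega$ joins two different intervals. Then $\partial A$ separates $\gamma_1$ from $\gamma_3$, or $\gamma_2$ from $\gamma_4$, in $\Gamma$. By symmetry, assume the first case.

\emph{Conclusion.} The connected set $p^{-1}(E)\subset\overline\Omega$ does not meet $\overline A\subset\Gamma'$. Since $\overline\Omega$ is a manifold with boundary, there is a path from $\gamma_1$ to $\gamma_3$ with interior in $\Omega\setminus A$. Close it up through the other side of $\Gamma$.

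Now consider the union of $\overline A$ and the annulus of $\Gamma\setminus\partial A$ containing $\gamma_1$. It is a locally flat closed surface, fibred over a circle by coherently oriented orbits. Hence it is a torus. Our loop crosses it exactly once, which is impossible because the torus separates $N$.
\end{proof}

\subsection{Distances from a shortest U-turn}\label{ss-circle}

Assume $\sigma>0$. By Lemma \ref{l-G} there is a minimizing geodesic $\omega:[0,\sigma]\to G$ with $\omega(\sigma)=\iota\omega(0)$. Extend it by $\omega(s+\sigma)=\iota\omega(s)$. Every arc of length $\sigma$ joins a point to its image under $\iota$, so it is minimizing. Thus $\omega$ is an isometric embedding of the circle $\R/2\sigma\Z$. We call its image $C$.

\begin{lemma}\label{l-monge}
Let $x,x'$ be in the same component of $G\setminus C$, and set $D(z)=\delta(z,x)-\delta(z,x')$. There are no cyclically ordered points $z_1,\dots,z_4\in C$ and $r\in\R$ with
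$$D(z_1),D(z_3)<r<D(z_2),D(z_4).$$
\end{lemma}
\begin{proof}
Assume that they exist. By the triangle inequality, every minimizing geodesic from $x$ to $z_1$ or $z_3$ lies in $\{D<r\}$. Similarly, every minimizing geodesic from $x'$ to $z_2$ or $z_4$ lies in $\{D>r\}$. Choose four such geodesics, and let $z_i'$ be their first points on $C$.

Since $C$ is isometrically embedded, we can continue each geodesic from $z_i'$ to $z_i$ along $C$. So $z_i'$ and $z_i$ are in the same component of $C\cap\{D\ne r\}$, and the $z_i'$ are again distinct and cyclically ordered. The initial segments contain an arc from $z_1'$ to $z_3'$ in $\{D<r\}$ and an arc from $z_2'$ to $z_4'$ in $\{D>r\}$. This contradicts Proposition \ref{p-planar}.
\end{proof}

Fix an integer $m\ge2$ and set $u=\sigma/m$. Define
$$f_i=\delta(\omega(iu),\cdot)\quad(0\le i\le 2m-1),\qquad \Phi_i=(f_i-f_0,\;f_{i+1}-f_0)\quad(1\le i\le2m-2).$$
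Let $\rho_i$ be the function associated with $\Phi_i$ in Lemma \ref{l-coarea}.

\begin{lemma}\label{l-upper}
For almost every $v\in P$ we have $\displaystyle\sum_i|\rho_i(v)|\le\int_0^{T(v)}K^+(t)\,dt$.
\end{lemma}
\begin{proof}
The curves $\Phi_i(C)$ have zero area. By Lemma \ref{l-coarea}(i), we can assume that $p(v)\notin C$. We can also assume that all the $f_i$ are differentiable at $v$. Set $y_i=y_{f_i}\in B_v$. Then $|\rho_i(v)|$ is twice the area of the triangle $\Delta_i$ with vertices $y_0,y_i,y_{i+1}$.

Apply Lemma \ref{l-monge} with $x'=p(v)$ and $x=p(w)$, where $w$ tends to $v$ along an arbitrary direction. We obtain:
\begin{quote}
$(*)$ for $i<j<k<l$, no line in $\Jac_v$ strictly separates $\{y_i,y_k\}$ from $\{y_j,y_l\}$.
\end{quote}
Assume that $\Delta_i$ and $\Delta_j$, with $i<j$, have a common interior point. The line through this point and $y_0$ strictly separates $y_i$ from $y_{i+1}$, and $y_j$ from $y_{j+1}$. Let $l\in\{j,j+1\}$ be such that $y_l$ is on the side of $y_i$. Then $l>i+1$. A small translation of the line separates $\{y_0,y_{i+1}\}$ from $\{y_i,y_l\}$, contradicting $(*)$. So the triangles have disjoint interiors, and
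$$\sum_i|\rho_i(v)|\le2\,\mathrm{area}(B_v).$$
If all the $\rho_i(v)$ vanish, there is nothing to prove. Otherwise the $y_i$ span $\Jac_v$. They are $T(v)$-periodic by \eqref{e-yf}, so Lemma \ref{l-B} applies.
\end{proof}

\begin{lemma}\label{l-lower}
We have $\displaystyle\sum_i\mathrm{area}\,\Phi_i(G)\ge4\sigma^2\Big(1-\frac1m\Big)$.
\end{lemma}
\begin{proof}
Let $1\le i\le m-1$. The velocity of $\Phi_i\circ\omega$ is $(-2,-2)$ on $[0,iu]$, $(0,-2)$ on $[iu,(i+1)u]$, and zero on $[(i+1)u,\sigma]$. On $[\sigma,2\sigma]$ it takes the opposite values in the same order. So this loop goes once around a parallelogram of area $4iu^2$. By Lemma \ref{l-coarea}(iii), the parallelogram is contained in $\Phi_i(G)$.

Reversing the orientation of $C$ gives the same bound for $\Phi_{2m-1-i}$. The total is $8u^2\sum_{i=1}^{m-1}i=4\sigma^2(1-1/m)$.
\end{proof}

\section{Proof of the main results}\label{s-proof}

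\begin{theorem}\label{t-main}
Every smooth Riemannian metric on $S^2$ satisfies $8\sigma^2\le\int_PK^+d\mu$. Equality holds for round metrics.
\end{theorem}
\begin{proof}
We can assume $\sigma>0$ and use the notation of Section \ref{ss-circle}. Lemmas \ref{l-lower}, \ref{l-coarea}(ii) and \ref{l-upper} give
$$8\sigma^2\Big(1-\frac1m\Big)\le\int_P\frac{\sum_i|\rho_i|}{T}\,d\mu\le\int_P\bigg(\frac1{T(v)}\int_0^{T(v)}K^+(\phi_tv)\,dt\bigg)d\mu(v).$$
Since $P$ and $\mu$ are invariant, the last term equals $\int_PK^+d\mu$ by Birkhoff's ergodic theorem. Now let $m\to\infty$. For a round metric both sides of the inequality equal $8\pi^2$.
\end{proof}

\begin{theorem}\label{t-round}
For a smooth Riemannian metric on $S^2$, the following are equivalent:
\begin{enumerate}
\item[(i)] the metric is round;
\item[(ii)] $\sigma=\pi$;
\item[(iii)] the rotation on the spot is an optimal U-turn for every $\beta>0$.
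\end{enumerate}
\end{theorem}
\begin{proof}
Since $U(\beta)/\beta\le\pi$ and this ratio is nonincreasing with limit $\sigma$, (ii) and (iii) are equivalent. We saw in the Introduction that (i) implies (ii). Assume now $\sigma=\pi$.

We first prove that, along every geodesic,
\begin{equation}\label{e-c}
|c_t(t')|\le1\qquad\text{for all }t,t'.
\end{equation}
Otherwise there are $v$ and $t_1$ with $|c_0(t_1)|>1$. Moving $t_1$ slightly, we can assume $s_0(t_1)\neq0$. The field $y=s_{t_1}=c_0(t_1)s_0-s_0(t_1)c_0$ then satisfies $y(0)\ne0$ and $|y'(0)|>1$. For small $\tau$ we have
$$s_0=a\,s_{t_1}+b\,s_\tau,\qquad a=\frac{s_0(\tau)}{y(\tau)},\quad b=\frac{y(0)}{y(\tau)},$$
as one checks by taking Wronskians with $s_\tau$ and $s_{t_1}$. Choose the sign of $\tau$ so that $|y(\tau)|=|y(0)|+|y'(0)||\tau|+O(\tau^2)$. Since $s_0(\tau)=\tau+O(\tau^3)$, we get $|a|+|b|<1$ for small $\tau\ne0$.

Up to a displacement along the flow, the point $\phi_{-\tau}R_{b\varepsilon}\,\phi_{\tau-t_1}R_{a\varepsilon}\,\phi_{t_1}v$ is at distance $O(\varepsilon^2)$ from $R_\varepsilon v$. By Lemma \ref{l-G}, for small $\varepsilon>0$,
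$$\delta(v,-v)\le(|a|+|b|)\varepsilon+O(\varepsilon^2)+(\pi-\varepsilon)<\pi .$$
This contradiction proves \eqref{e-c}. In particular $c_t$ has a maximum at $t$, so $K\ge0$.

Let $L:N\to(0,\infty]$ be the first conjugate time. It is continuous, and smooth where it is finite. Consider a geodesic along which $K\not\equiv0$. By \eqref{e-jac} and \eqref{e-c}, the fields $c_t$ form a bounded set that spans $\Jac_v$. Hence
$$Q=\{y\in\Jac_v\mid |W(c_t,y)|\le1\text{ for all }t\}$$
is a centrally symmetric convex body. By \eqref{e-c} the curve $t\mapsto s_t$ lies on $\partial Q$, and $W(s_t,\partial_ts_t)=1$. So this curve runs around $\partial Q$ and sweeps area at constant rate. It follows that $L=\mathrm{area}(Q)$ is constant along the orbit, and $s_{t+L}=-s_t$. Since $\partial_t^2s_t=-K(t)s_t$, we get $K(t+L)=K(t)$.

Assume by contradiction that $K$ is not constant on $S^2$. Let $O\subset N$ be the open invariant set of vectors along whose geodesic $K$ is not constant. On $O$ we differentiate the identity $K(\phi_{L(v)}v)=K(v)$ along $F_2$. The vector $d\phi_L(F_2)$ is vertical, because $L$ is a conjugate time. Therefore
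$$(F_2L)(F_1K)=0\qquad\text{on }O.$$
As in \eqref{e-yf}, the restriction of $F_2L$ to an orbit in $O$ is a Jacobi field. It vanishes on an interval, hence identically. So $F_2L=0$ on $O$.

If $d_xK\ne0$, then all but two points of the fibre over $x$ lie in $O$, so $L$ is constant on this fibre. Any two such points $x$ are joined by a geodesic, and every geodesic of $O$ passes through one of them. Hence $L$ equals a finite constant $L_0$ on $O$.

Now let $x$ be arbitrary. The fibre over $x$ meets $O$, since we can join $x$ to a point with a different curvature. On the part of this fibre outside $O$ we have $L=\pi/\sqrt{K(x)}$. By continuity, $L=L_0$ on the whole fibre. Thus $L$ is constant on $N$, and Green's theorem (see the Appendix) shows that $K$ is constant. This is a contradiction.
\end{proof}

\begin{theorem}\label{t-zoll}
Every smooth Zoll metric on $S^2$ has $\sigma>0$. Every real-analytic metric on $S^2$ that is not Zoll has $\sigma=0$.
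\end{theorem}
\begin{proof}
For a Zoll metric the flow is periodic, by the theorem of Gromoll and Grove. The orbits of $v$ and $-v$ are distinct. Take a smooth function equal to $0$ on the first and to $1$ on the second, and let $f$ be its average over the flow. Then $F_1f=0$, so $1\le\max|F_2f|\cdot\delta(v,-v)$. Hence $\delta(v,-v)>0$ for all $v$, and $\sigma>0$ by Lemma \ref{l-G}.

Assume now that the metric is analytic and $\sigma>0$. Theorem \ref{t-main} gives $\mu(P)>0$, and we conclude by a standard argument. The set $P$ is covered by the orbits of the fixed points of countably many analytic return maps, each defined on a small disc transverse to the flow. One of these maps, $\Psi$, has a fixed set of positive area, so it is the identity. Its return time $\tau$ satisfies $\Psi^*\alpha=\alpha+d\tau$, so $\tau$ is constant. Then $\phi_\tau$ is the identity on an open set, and hence on $N$.
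\end{proof}

\begin{remark}\label{r-smooth}
There are smooth metrics with $\sigma>0$ that are not Zoll. Take a nonzero $\varphi\in C_c^\infty((\frac14,\frac12))$ and a small $\varepsilon>0$. In spherical coordinates $(a,b)$, consider the smooth metric $\nu(\sin^2a)^2da^2+\sin^2a\,db^2$, where
$$\nu(z)=1+\varepsilon z\sqrt{1-z}\int_0^\infty\frac{\varphi'(z+w)}{\sqrt w}\,dw .$$
Along a geodesic with Clairaut integral $c\in(0,1)$, the longitude gained between consecutive crossings of the equator is
$$\int_{c^2}^1\frac{c\,\nu(z)\,dz}{z\sqrt{(1-z)(z-c^2)}}=\pi-\varepsilon\pi c\,\varphi(c^2).$$
This function is not constant, so the metric is not Zoll. On the open set $|c|<\frac12$ the flow is periodic, and averaging as above gives $\delta(v,-v)>0$. When $c(v)\ne0$, the first integral $c$ itself separates $v$ from $-v$. Hence $\sigma>0$.
\end{remark}

\appendix
\section{Basic results on geodesic flows and Lipschitz functions}

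\subsection{Results used in the paper}
\begin{itemize}
\item (Green \cite{Gr}) If the first conjugate time of a metric on $S^2$ is the same finite number along all unit speed geodesics, then the metric is round.
\item (Gromoll and Grove \cite{GG}) If all geodesics of a metric on $S^2$ are closed, then they all have the same least period.
\item (Alberti, Bianchini and Crippa \cite[Theorem 2.5]{ABC}) Let $k:\R^2\to\R$ be Lipschitz with compact support. For almost every $t$, the level set $k^{-1}(t)$ has finite length, and $\nabla k$ exists and is nonzero at $\mathcal H^1$-almost every point of it. Moreover, each of its components is a point or a simple closed curve that has a Lipschitz parametrization with velocity $\nabla^\perp k/|\nabla k|$ almost everywhere.
\end{itemize}
In the last statement, the coarea formula also gives $\int_{k^{-1}(t)}|\nabla k|^{-1}d\mathcal H^1<\infty$ for almost every $t$.

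\subsection{Proof of Proposition \ref{p-tori}}

Cover $N$ by finitely many open flow boxes $D_j\times I$. We choose them so that $F_1=\partial_s$ and $\alpha=ds+\lambda_j$, where $d\lambda_j$ is the standard area form of the disc $D_j\subset\R^2$. In each box $h$ is a Lipschitz function $h_j$ on $D_j$, which we extend to $\R^2$ with compact support.

Fix $t\in(0,1)$ such that the properties recalled above hold for all the $h_j$. We also require that $h$ has no local extremum on $N$ with value $t$, which excludes only countably many $t$. Then every point of the level $\{h=t\}$ is a limit of points with $h<t$ and of points with $h>t$.

Call \emph{plaque} the product of an open interval in $I$ and an open arc in $D_j$ belonging to one of the closed curves of $h_j^{-1}(t)$. Plaques exist: otherwise the level would be totally disconnected in each $D_j$, and it could not separate $\{h_j<t\}$ from $\{h_j>t\}$ there. Distinct components of $h_j^{-1}(t)$ are disjoint, so two plaques through the same point coincide near that point. Hence the plaques form a surface, which is mapped injectively and continuously into $N$. Let $\Gamma$ be one of its components.

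On a plaque we define two coordinates,
$$\tau=\int\frac{d\mathcal H^1}{|\nabla h_j|}\quad\text{along the oriented arc},\qquad\vartheta=\int\alpha=s+\int\lambda_j .$$
The first one is the time of the Hamiltonian vector field of $h_j$, and changes of cross-section preserve area. So both coordinates are defined up to additive constants. Thus $\Gamma$ is a flat surface whose transition maps are translations, and $F_1=\partial_\vartheta$ on it.

The area of $\Gamma$ is at most $\sum_j|I|\int_{h_j^{-1}(t)}|\nabla h_j|^{-1}d\mathcal H^1$, which is finite. The inclusion of $\Gamma$ in $N$ is Lipschitz, since the $|\nabla h_j|$ are bounded. Consequently a path $[0,1)\to\Gamma$ of finite length converges in $N$. Its tail lies in one box and projects into one closed curve, so the path converges in a plaque. Hence $\Gamma$ is complete. Being complete and of finite area, it is the quotient of $\R^2$ by a lattice. By compactness it is embedded in $N$, and it is locally flat by the Schoenflies theorem.

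The torus $\Gamma$ separates $N$ into two open sets, and each of them contains points with $h\neq t$. By Lemma \ref{l-G}, the sets $\{h<t\}$ and $\{h>t\}$ are connected in $N$, so they lie on different sides of $\Gamma$. A point of the level outside $\Gamma$ would then be a local extremum of $h$. Hence $\Gamma$ is the whole level, and its sides are $\{h<t\}$ and $\{h>t\}$. \qed

\begin{thebibliography}{99}
\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.
\bibitem{ABC} G. Alberti, S. Bianchini, G. Crippa, Structure of level sets and Sard-type properties of Lipschitz maps, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 12 (2013), 863--902.
\bibitem{BR} U. Boscain, F. Rossi, Projective Reeds-Shepp car on $S^2$ with quadratic cost, arXiv:0805.4800.
\bibitem{CS} Y. Chitour, M. Sigalotti, Dubins' problem on surfaces. I. Nonnegative curvature, \emph{J. Geom. Anal.} 15 (2005).
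\bibitem{Ea} R. Easton, Chain transitivity and the domain of influence of an invariant set, in \emph{The Structure of Attractors in Dynamical Systems}, Lecture Notes in Math. 668, Springer, 1978.
\bibitem{FP} A. Fathi, P. Pageault, Aubry--Mather theory for homeomorphisms, \emph{Ergodic Theory Dynam. Systems} 35 (2015).
\bibitem{Gr} L. W. Green, Auf Wiedersehensfl\"achen, \emph{Ann. of Math.} 78 (1963), 289--299.
\bibitem{GG} D. Gromoll, K. Grove, On metrics on $S^2$ all of whose geodesics are closed, \emph{Invent. Math.} 65 (1981), 175--177.
\bibitem{HTY} A. Honda, C. Tanaka, Y. Yamauchi, The total absolute curvature of closed curves with singularities, arXiv:2403.00487.
\bibitem{Iv} S. Ivanov, Filling minimality of Finslerian 2-discs, arXiv:0910.2257.
\bibitem{MDS} A. Mashtakov, R. Duits, Yu. Sachkov, E. J. Bekkers, I. Beschastnyi, Tracking of lines in spherical images via sub-Riemannian geodesics on SO(3), arXiv:1604.03800.
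\bibitem{Pu} P. M. Pu, Some inequalities in certain nonorientable Riemannian manifolds, \emph{Pacific J. Math.} 2 (1952), 55--71.
\end{thebibliography}

\end{document}
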